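# WORST-CASE MODULI OF WEAK CONTINUITY NEAR A PARAMETRIC MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarke showed that suitable M-functionals are weakly continuous throughout a neighbourhood of the parametric model. We find how good the modulus of such continuity can be made, in the worst case over models. Let two distributions lie within $\epsilon$ of the model and within $\delta\le\epsilon$ of each other in the bounded Lipschitz metric. For smooth $r$-parameter models on separable metric spaces, as $\epsilon\to0$ with $\delta/\epsilon$ fixed, the least distance between the two fitted laws that a Fisher consistent functional can guarantee has order $\min\{\epsilon,\sqrt r\,\delta\}$. For closed convex models on $N$ points with the discrete metric, and functionals that fit within a fixed factor $B>1$ of the best fit, the order is $\min\{\epsilon,\sqrt{\epsilon\delta\log(e+N\delta/\epsilon)},\sqrt N\,\delta\}$ for all $\epsilon\le1/(5B)$.

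2020 *Mathematics subject classification*: primary 62G35; secondary 41A65, 46B80.
Keywords and phrases: M-functionals, Prohorov metric, modulus of continuity, minimum distance.

## 1. Introduction

Hampel [9] tied the qualitative robustness of an estimator to the weak continuity of the functional behind it. For M-functionals, Clarke [3] proved continuity at a member $F_\theta$ of a parametric family $\mathscr F=\{F_\tau\mid\tau\in\Theta\}$, $\Theta\subset\mathbb R^r$. In [4] he extended this to every distribution in a Prohorov neighbourhood $U(F_\theta)$, without giving a modulus.

At the model itself a good modulus is easy to obtain. The minimum distance fit to $G$ is at most twice as far from $F_\theta$ as $G$ is, whatever the family and the value of $r$ (Donoho and Liu [7]). In this paper we determine how much of this survives the passage from $F_\theta$ to $U(F_\theta)$.

Let the sample space $R$ be a separable metric space and put

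$$d(F,G)=\sup\Big\{\int h\,d(F-G)\ \Big|\ h:R\to[0,1]\text{ is 1-Lipschitz}\Big\}.$$

This bounded Lipschitz metric and the Prohorov metric $d_p$ satisfy $d_p^2\le d\le2d_p$. When distinct points are at distance 1, which we call the discrete metric, both equal the total variation distance. Write $TG=F_{T[G]}\in\mathscr F$ for the law that a functional $T$ fits to $G$. We study

$$\omega_T(\epsilon,\delta)=\sup\{d(TG,TG')\mid d(G,\mathscr F)\le\epsilon,\ d(G',\mathscr F)\le\epsilon,\ d(G,G')\le\delta\},\tag{1.1}$$

where $G,G'$ range over the domain of $T$. This quantity does not depend on the parametrization.

Theorem 1 shows that for a smooth family an M-functional of the kind treated in [4] can be chosen Lipschitz near $F_\theta$, with a constant of order $\sqrt r$. It also gives a family on which no Fisher consistent functional does better, at any fixed ratio $\delta/\epsilon$, until the trivial bound of order $\epsilon$ takes over. Theorem 2 treats convex multinomial models and functionals whose bias has optimal order. There an intermediate square root regime appears, and we find the exact order in all three regimes.

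Davies [6] has argued for smoothness of functionals that holds uniformly on neighbourhoods. Iverson *et al.* [10] bound from below the sensitivity of Gaussian mean estimators when one of the two samples is uncontaminated.

The closest mathematics concerns near-best approximation [1, 20] and nonlinear retractions. Lindenstrauss [14] showed how to pass from Lipschitz retractions to linear projections, which already explains the constant $\sqrt r$ in the limit $\delta/\epsilon\to0$. Kalton [12], Mendel and Naor [16] and Naor and Rabani [18] show that dimension-free bounds fail in related extension problems, so the qualitative content of Corollary 1 is of a known type. The upper bounds $\sqrt{\epsilon\delta\log N}$ and $\sqrt N\delta$ can be had from two standard devices, uniform convexity and averaging of Steiner point type. What appears to be new is the sharp lower bounds at every ratio $\delta/\epsilon$, and the construction that joins these two devices without loss.

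## 2. Conditions W and Theorem 1 of Clarke

An M-functional assigns to $G$ a root $\tau$ of $\int\psi(x,\tau)\,dG(x)=0$, where $\psi:R\times\Theta\to\mathbb R^r$. Among several roots the one nearest to $\theta$ is taken. Let $D\subset\Theta$ be a compact interval with $\theta$ in its interior. The hypotheses of [4] amount to the following.

CONDITIONS W

W0: the root at $F_\theta$ is $\theta$;

W1: $\partial\psi/\partial\tau$ exists and is continuous on $R\times D$;

W2: $\psi$ and $\partial\psi/\partial\tau$ are bounded on $R\times D$;

W3: $\int(\partial\psi/\partial\tau)(x,\theta)\,dF_\theta(x)$ is invertible.

CLARKE [4, THEOREM 1]. *Under Conditions* W *the M-functional is weakly continuous at all points of some Prohorov neighbourhood of $F_\theta$.*

The families in our lower bounds are affine. By Theorem 1(a) they satisfy Conditions W at every interior parameter value, for a suitable continuous $\psi$. The lower bounds are not restricted to M-functionals.

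## 3. Assumptions and main results

The metric $d$ comes from a norm on the finite signed measures of total mass zero. Call $\mathscr F$ *regular at* an interior point $\theta$ of $\Theta$ if $\tau\mapsto F_\tau-F_\theta$, as a map into the completion of this normed space, is continuously differentiable near $\theta$ with injective derivative at $\theta$.

CONDITIONS M

M0 (Fisher consistency): $TF=F$ for all $F\in\mathscr F$ in the domain of $T$;

M1 (near-best fit, with factor $B>1$): $d(G,TG)\le B\,d(G,\mathscr F)$ on the domain of $T$.

Condition M1 implies M0. It also gives $d(TG,F_\tau)\le(B+1)d(G,F_\tau)$, the dimension-free bound at the model, and

$$\omega_T(\epsilon,\delta)\le2B\epsilon+\delta.\tag{3.1}$$

Below, $c$ and $C$ denote positive absolute constants, and $c_B$ and $C_B$ depend only on $B$.

THEOREM 1. (a) *Let $\mathscr F$ be regular at $\theta$. After $\Theta$ is shrunk to a compact neighbourhood of $\theta$, there is a $\psi$ satisfying Conditions* W *whose M-functional satisfies* M0 *and*

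$$d(TG,TG')\le2\sqrt r\,d(G,G')$$

*on a neighbourhood of $F_\theta$.*

(b) *For each $r$ there is an affine $r$-parameter family on $[0,1]^{2r}$, with the maximum metric, which is regular at the uniform distribution $F_0$ and has the following property. Every $T$ satisfying* M0 *on a neighbourhood of $F_0$ obeys*

$$\liminf_{\epsilon\to0}\frac{\omega_T(\epsilon,\epsilon/k)}{\epsilon}\ge c\min\Big\{1,\frac{\sqrt r}{k}\Big\}\qquad\text{for every }k\ge1.$$

*This remains true with $d_p$ in place of $d$ throughout* (1.1).

A minimum distance functional satisfies (3.1). Hence $\min\{\epsilon,\sqrt r\,\delta\}$ is the exact local order of the best general guarantee under M0.

For discrete sample spaces put

$$m_N(\epsilon,\delta)=\min\Big\{\epsilon,\ \sqrt{\epsilon\delta\log(e+N\delta/\epsilon)},\ \sqrt N\,\delta\Big\}.$$

THEOREM 2. *Let $R$ consist of $N\ge2$ points with the discrete metric. Let $B>1$ and $0<\delta\le\epsilon\le1/(5B)$. Then*

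$$c_B\,m_N(\epsilon,\delta)\le\sup_{\mathscr F}\ \inf_T\ \omega_T(\epsilon,\delta)\le C_B\,m_N(\epsilon,\delta),$$

*where $\mathscr F$ ranges over nonempty closed convex families, and $T$ over everywhere defined functionals satisfying* M1.

*The upper bound is attained by a continuous functional. The family giving the lower bound depends only on $N$, $B$ and $\epsilon/\delta$. That bound uses only the values of $T$ within distance $5B\epsilon$ of any one chosen member of the family.*

For $k=\epsilon/\delta\le N/2$, the ratio $m_N/\epsilon$ has the order of the $k$th Gelfand width of the $\ell_1^N$ ball in $\ell_2^N$ [8].

COROLLARY 1. *Let $\epsilon_0>0$ and let $w$ be nondecreasing with $w(0+)=0$. There is a closed convex family on a finite discrete space such that, for every $F_0\in\mathscr F$, no functional on $\{G\mid d(G,F_0)\le\epsilon_0\}$ satisfies both* M0 *and $d(TG,TG')\le w(d(G,G'))$.*

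COROLLARY 2. (a) *Suppose that a family on $N$ points, with the discrete metric, coincides near $F_0$ with a $C^1$ submanifold of $\mathbb R^N$. Then the upper bound of Theorem 2 is attained on a neighbourhood of $F_0$, whether or not the family is convex.*

(b) *Let $d$ instead denote total variation distance on an arbitrary measurable space. Let $\mathscr F$ be closed and convex, of affine dimension at most $r$. For $0<\delta\le\epsilon$, some $T$ satisfying* M1 *with $B=25$ has*

$$\omega_T(\epsilon,\delta)\le C\,m_{r\log(er)}(\epsilon,\delta).$$

For $\epsilon\le1/125$, Theorem 2 with $N=r+1$ shows that (b) is sharp to within a factor of order $\sqrt{\log(er)}$. If also $\delta\ge\epsilon r^{-\kappa}$ for a fixed $\kappa<1$, there is no gap, and the order is $\min\{\epsilon,\sqrt{\epsilon\delta\log(er)}\}$. We do not close the gap for smaller $\delta$. Nor do we claim that the functional in Theorem 1(a) satisfies M1 with a bounded factor.

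## 4. Essential proofs

Write $\Delta_x$ for the unit mass at $x$.

PROOF OF THEOREM 1. (a) Let $J$ be the derivative of $\tau\mapsto F_\tau$ at $\theta$, and give $\mathbb R^r$ the norm $|v|=\|Jv\|$. Every $r$-dimensional subspace of a Banach space is the range of a projection of norm at most $\sqrt r$ [11]. Hence there is a linear map $L$ into $\mathbb R^r$ with $LJ=I$ and $|L\mu|\le\sqrt r\|\mu\|$.

Fix $x_0\in R$. The function $h(x)=L(\Delta_x-\Delta_{x_0})$ is bounded and Lipschitz. Since finitely supported measures are dense, $L\mu=\int h\,d\mu$.

Put $m(\tau)=\int h\,dF_\tau$ and $\psi(x,\tau)=h(x)-m(\tau)$. Then $m$ is $C^1$ near $\theta$ and $m'(\theta)=I$, so Conditions W hold. After shrinking $\Theta$, the root is $T[G]=m^{-1}(\int h\,dG)$, which satisfies M0. On small enough neighbourhoods both $m^{-1}$ and $\tau\mapsto F_\tau$ are $\sqrt2$-Lipschitz. This proves (a).

(b) By Kashin's theorem [13] there are an absolute $c_0>0$ and an $r$-dimensional subspace $H\subset\mathbb R^{2r}$ on which $\|v\|_1\ge c_0\sqrt r\|v\|_2$. By duality,

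$$\operatorname{dist}_\infty(y,H^\perp)=\max_{0\ne v\in H}\frac{\langle y,v\rangle}{\|v\|_1}\le\frac{\|y\|_2}{c_0\sqrt r}.\tag{4.1}$$

For $x\in\mathbb R^{2r}$ with $\|x\|_1\le1/2$, let $F_x$ have density $f_x(u)=1+\sum_ix_i(2u_i-1)$ on $[0,1]^{2r}$. The model consists of those $F_x$ with $x\in H^\perp$. Both $d$ and $d_p$ satisfy

$$\tfrac1{12}\|x-x'\|_\infty\le\operatorname{distance}(F_x,F_{x'})\le\tfrac12\|x-x'\|_\infty .\tag{4.2}$$

To see this put $b=x'-x$. The test functions $u_i$ and $1-u_i$ give $d\ge\|b\|_\infty/6$, and $d_p\ge d/2$. A 1-Lipschitz $h$ has $\|\nabla h\|_1\le1$, so integration by parts gives

$$\int h\,d(F_{x'}-F_x)=\int\sum_ib_iu_i(1-u_i)\,\partial_ih\,du\le\|b\|_\infty/4.$$

For $d_p$, the velocity field with coordinates $b_iu_i(1-u_i)/f_{x+tb}(u)$ preserves the cube and solves the continuity equation for $f_{x+tb}$, $0\le t\le1$. Its flow carries $F_x$ to $F_{x'}$ and moves no point by more than $\|b\|_\infty/2$. This proves (4.2), and the rest of the argument applies to either metric.

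Fix $k$ and let $w$ be the lower limit in the theorem, which we may assume finite. By M0 and (4.2), $w\ge1/(12k)$. Hence $w':=12w+1/k\le24w$.

Write $TF_x=F_{\tau(x)}$. On the slab $A=\{x\mid\operatorname{dist}_\infty(x,H^\perp)\le1\}$ put

$$Q_\epsilon(x)=x-\tau(\epsilon x)/\epsilon.$$

For each $x$ this is defined when $\epsilon$ is small. It lies in $x+H^\perp$, and it vanishes if $x\in H^\perp$. If $x,x'\in A$ and $\|x-x'\|_\infty\le1/k$, then for small $\epsilon$

$$\|Q_\epsilon(x)-Q_\epsilon(x')\|_\infty\le12\,\omega_T(\epsilon,\epsilon/k)/\epsilon+1/k.$$

Every point of $A$ is joined to $H^\perp$ by $\lceil k\rceil$ such steps. We can therefore take a pointwise ultrafilter limit $Q_0$ along a sequence attaining $w$, and $Q_0$ is bounded on $A$.

Following [14], let $Q(x)$ be the average of $e\mapsto Q_0(x+e)$ under an invariant mean on the abelian group $H^\perp$. Then $Q(x)\in x+H^\perp$, the map $Q$ is invariant under translation by $H^\perp$, and it changes by at most $w'$ over each step of length at most $1/k$.

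Let $Y$ be uniform on the cube $[-c_0,c_0]^r$ in orthonormal coordinates of $H$. By (4.1) this cube lies in $A$. By (4.1) and invariance, $Q$ changes by at most $w'$ between points of the cube at Euclidean distance at most $c_0\sqrt r/k$. Thus on the cube

$$|Q_j(y)-Q_j(y')|\le w'+\lambda\|y-y'\|_2,\qquad\lambda=\frac{w'k}{c_0\sqrt r}.$$

The function $u_j(y)=\inf_{y'}\{Q_j(y')+\lambda\|y-y'\|_2\}$, with $y'$ ranging over the cube, is $\lambda$-Lipschitz and within $w'$ of $Q_j$. The Poincaré inequality on the cube gives $\operatorname{Var}u_j(Y)\le c_0^2\lambda^2=w'^2k^2/r$. Since $Q(y)\in y+H^\perp$,

$$\|y\|_2^2=\langle y,Q(y)\rangle\le\langle y,u(y)\rangle+\sqrt{2r}\,w'\|y\|_2 .$$

Take expectations, using $\mathbb EY=0$, $\mathbb E\|Y\|_2^2=rc_0^2/3$ and the Cauchy–Schwarz inequality. The result is

$$c_0/\sqrt6\le w'(1+k/\sqrt r),$$

which proves (b). □

From now on $R$ is finite, so that $d(F,G)=\frac12\|F-G\|_1$. Two lemmas give the lower bound of Theorem 2. The first is a known property of random polytopes [15], and we include a proof in the manner of [17].

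LEMMA 1. *There is an absolute $C_0$ such that, for all integers $1\le\ell\le n$, some set $\mathscr V\subset\{-1,1\}^n$ with $|\mathscr V|\le nC_0^\ell$ has convex hull containing $\frac13\sqrt{\ell/n}\,[-1,1]^n$.*

PROOF OF LEMMA 1. Split the coordinates into $\ell$ blocks of size at most $2n/\ell$. Fix $y\ne0$ and let $v$ be uniform on $\{-1,1\}^n$. The Paley–Zygmund inequality and symmetry show that, on each block $b$, $\langle v_b,y_b\rangle\ge\frac12\|y_b\|_2$ with probability at least $3/32$. Hence the halfspace

$$\{v\mid\langle v,y\rangle\ge\tfrac13\sqrt{\ell/n}\,\|y\|_1\}$$

has probability at least $p=(3/32)^\ell$.

Halfspaces have VC dimension $n+1$. By the net theorem [2], some set of at most $Cnp^{-1}\log(2/p)$ sign vectors meets every halfspace of probability at least $p$. Comparing support functions gives the inclusion. □

Call two sign vectors *adjacent* if they differ in exactly one coordinate.

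LEMMA 2. *Suppose that the convex hull of $\mathscr V\subset\{-1,1\}^n$ contains $\rho[-1,1]^n$, where $\rho>0$. Let $N\ge2n+|\mathscr V|$, $\epsilon>0$ and $0<\delta\le1/n$. There is a closed convex family $\mathscr F$, depending only on $N$, $\mathscr V$ and $\delta/(\rho\epsilon)$, such that for each $F_0\in\mathscr F$ there are distributions $G_z$, $z\in\{-1,1\}^n$, with the following properties.*

(i) *$d(G_z,F_0)\le n\delta$ and $d(G_z,\mathscr F)\le\epsilon$, and $d(G_z,G_{z'})=\delta$ for adjacent $z,z'$.*

(ii) *If $P_z\in\mathscr F$ and $d(G_z,P_z)\le n\delta/4$ for all $z$, then $d(P_z,P_{z'})\ge\rho\epsilon/2$ for some adjacent pair.*

PROOF OF LEMMA 2. Put $\alpha=\delta/(\rho\epsilon)$. Label $2n$ points of $R$ by the pairs $(i,\pm1)$, and label another $|\mathscr V|$ points by the elements of $\mathscr V$. Define $h:R\to\mathbb R^n$ by $h(i,\pm1)=\pm e_i$, by $h(v)=\alpha v$, and by zero elsewhere. Let

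$$\mathscr F=\Big\{P\ \Big|\ \int h\,dP=0\Big\},\qquad G_z=(1-n\delta)F_0+\delta\sum_{i=1}^n\Delta_{(i,z_i)} .$$

Then $\int h\,dG_z=\delta z$. Some distribution $Q$ on $\mathscr V$ has mean $-\rho z$, so that $\int h\,dQ=-\delta z/\epsilon$. Thus $(G_z+\epsilon Q)/(1+\epsilon)\in\mathscr F$, and (i) follows.

For (ii), let $w$ be the largest value of $d(P_z,P_{z'})$ over adjacent pairs. Write

$$\delta z=\int h\,d(G_z-P_z)=A(z)+H(z),$$

where $A$ is the contribution of the points $(i,\pm1)$ and $H$ is that of $\mathscr V$. We have $\langle z,A(z)\rangle\le\|G_z-P_z\|_1\le n\delta/2$.

Let $z^i$ be $z$ with its $i$th sign reversed. All the $G_z$ agree on $\mathscr V$, so $|H_i(z)-H_i(z^i)|\le2\alpha w$. For uniform $z$,

$$\frac{n\delta}2\le\mathbb E\langle z,H(z)\rangle=\frac12\sum_i\mathbb E\,z_i\{H_i(z)-H_i(z^i)\}\le n\alpha w .$$

Hence $w\ge\delta/(2\alpha)=\rho\epsilon/2$. □

The upper bound uses a form of the subcube partition inequality of O'Donnell and Servedio [19].

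LEMMA 3. *Let $\xi=(\xi_1,\dots,\xi_N)$ have independent components, and let each $s_i=s_i(\xi_i)$ have mean zero and variance $v$. Let $S(\xi)\subset\{1,\dots,N\}$ and a bounded $f(\xi)$ be measurable. Suppose that both are unchanged when $\xi$ is altered outside $S(\xi)$. Then*

$$\Big|\mathbb E\,f\sum_is_i\Big|\le\|f\|_\infty\sqrt{v\,\mathbb E|S|}.$$

PROOF OF LEMMA 3. Put $X=\sum_{i\in S}s_i$ and $Y=\sum_{i\notin S}s_i$. For each set $A$, the event $\{S=A\}$ and the values of $f$ and $X$ on it depend only on $(\xi_i)_{i\in A}$. Therefore $\mathbb EfY=\mathbb EXY=0$ and $\mathbb EY^2=v\,\mathbb E(N-|S|)$. Since $\mathbb E(X+Y)^2=vN$, we get $\mathbb EX^2=v\,\mathbb E|S|$. Now apply the Cauchy–Schwarz inequality to $\mathbb EfX$. □

LEMMA 4. *Let $K\subset\mathbb R^N$ be nonempty, closed and convex, and let $a(g)$ be the $\ell_1$ distance from $g$ to $K$. For $B>1$ and real $k\in[1,N]$ there is a map $p:\mathbb R^N\to K$ with $\|g-p(g)\|_1\le Ba(g)$ and*

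$$\|p(g)-p(g')\|_1\le C_B\Big\{\sqrt{a(g)\,\eta\log(eN/k)}+\sqrt k\,\eta\Big\},\qquad\eta=\|g-g'\|_1.\tag{4.3}$$

*There is also such a map with the right side of* (4.3) *replaced by $C_B\sqrt N\,\eta$.*

PROOF OF LEMMA 4. We split the residual into two parts. One is stabilized by a strictly convex penalty. The other is sparse, and is stabilized by random weights.

*Construction.* Choose $\gamma\in(0,1]$ with $\gamma+(1+\gamma)e^{2\gamma}\le B$, and put $s=\gamma/\log(eN/(\gamma k))\le\gamma$. Then

$$(ku)^s\ge e^{-\gamma}\qquad\text{for }u\ge\gamma/N.\tag{4.4}$$

Let the $2N$ variables $\xi_i^\pm$ be independent, with density $q(u)=(2/\gamma)\sin^2(\pi(u-1)/\gamma)$ on $[1,1+\gamma]$. Writing $z_i^\pm$ for positive and negative parts, set

$$\Psi(t)=\sum_i\frac{|t_i|(k|t_i|)^s}{1+s},\qquad h_\xi(z)=\sum_i(\xi_i^+z_i^++\xi_i^-z_i^-).$$

For $g\in K$ put $p(g)=g$. Otherwise let $a=a(g)$ and consider

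$$V(\xi)=\min\{a\Psi(t)+h_\xi(z)\mid g=f+at+z,\ f\in K\}.\tag{4.5}$$

The minimum is attained. By strict convexity $t$ is unique, and so it is continuous in $\xi$. The function $V$ is concave, and at any minimizer $(z^+,z^-)$ is a supergradient. Hence for almost every $\xi$ the minimizer is unique and $z_i^\pm=\partial V/\partial\xi_i^\pm$. Define $p(g)=\mathbb Ef\in K$.

*The fit.* Taking $t=0$ shows that $V\le(1+\gamma)a$. By (4.4), $\|t\|_1\le\gamma+e^{2\gamma}\Psi(t)$. So at a minimizer

$$\|g-f\|_1\le a\|t\|_1+\|z\|_1\le\gamma a+e^{2\gamma}V\le Ba.$$

This gives the first assertion, and also $\|t\|_1\le B$ and $\Psi(t)\le2$. It gives (4.3) as well when $g$ or $g'$ lies in $K$. We now assume that neither does, and use primes for the problem with data $g'$ and the same $\xi$. Note that $|a-a'|\le\eta$.

*The part $at$.* Put $\phi=\nabla\Psi(t)$, so that $\phi_i=\operatorname{sign}(t_i)(k|t_i|)^s$. A feasible triple solves (4.5) if and only if

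$$\phi\in\partial h_\xi(z)\qquad\text{and}\qquad\langle\phi,\tilde f-f\rangle\le0\quad\text{for all }\tilde f\in K.\tag{4.6}$$

In particular $\|\phi\|_\infty\le2$. By (4.6), both $\langle\phi-\phi',z-z'\rangle$ and $\langle\phi-\phi',f-f'\rangle$ are nonnegative. Hence $\langle\phi-\phi',at-a't'\rangle\le4\eta$, and so

$$a\langle\phi-\phi',t-t'\rangle\le4(1+B)\eta .$$

Let $M_i=\max\{|t_i|,|t_i'|,\gamma/N\}$, so that $\sum M_i\le2B+1$. On $[-M_i,M_i]$ the derivative of $\operatorname{sign}(u)(k|u|)^s$ is at least $s/(eM_i)$, by (4.4). The Cauchy–Schwarz inequality gives

$$\|t-t'\|_1^2\le\Big(\sum_iM_i\Big)\sum_i\frac{(t_i-t_i')^2}{M_i}\le\frac{C_B\eta}{as}.$$

Consequently, for every $\xi$,

$$\|at-a't'\|_1\le C_B\sqrt{a\eta\log(eN/k)}+B\eta.\tag{4.7}$$

*The part $z$.* The triple $(f,\ t,\ z+g'-g+(a-a')t)$ is feasible for the primed problem. This and the symmetric statement give

$$|V-V'|\le(4+2B)\eta.$$

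Let $S_g=\{i\mid|t_i|\ge1/k\}$, so that $|S_g|\le Bk$. If $i\notin S_g$ then $|\phi_i|<1$, and (4.6) forces $z_i=0$. Altering $\xi_i^\pm$ within $[1,1+\gamma]$ for such $i$ therefore preserves (4.6). It thus leaves $t$, $V$ and $S_g$ unchanged. So Lemma 3 applies to the pairs $\xi_i=(\xi_i^+,\xi_i^-)$, the function $V-V'$ and the set $S=S_g\cup S_{g'}$.

For fixed signs $\sigma_i$, put $s_i=-\sigma_i\{(q'/q)(\xi_i^+)-(q'/q)(\xi_i^-)\}$. These variables have mean zero and variance $8\pi^2/\gamma^2$. Integration by parts gives

$$\sum_i\sigma_i\,\mathbb E(z_i-z_i')=\mathbb E\,(V-V')\sum_is_i\le C_B\sqrt k\,\eta .$$

Thus $\|\mathbb Ez-\mathbb Ez'\|_1\le C_B\sqrt k\,\eta$. Together with (4.7) and $f=g-at-z$, this proves (4.3).

For the last assertion impose $t=0$ in (4.5), and repeat the argument for $z$ with $S=\{1,\dots,N\}$. □

PROOF OF THEOREM 2. Put $k=\epsilon/\delta$. For the upper bound apply Lemma 4 to $K=\mathscr F$, using the first map if $k\le N$ and the second if $k>N$. Combine the result with (3.1), noting that $k\log(e+N/k)\le CN$ when $k\le N$.

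For the lower bound let $n=\lceil4Bk\rceil$, so that $4B\epsilon\le n\delta\le5B\epsilon\le1$. Put $C_1=C_0+2$. There are three cases.

If $N\ge C_1n$, let $\ell\le n$ be the largest integer with $nC_1^\ell\le N$. Apply Lemmas 1 and 2 with $P_z=TG_z$. Condition M1 gives $d(G_z,P_z)\le B\epsilon\le n\delta/4$, so

$$\omega_T(\epsilon,\delta)\ge\frac\epsilon6\sqrt{\frac\ell n}\ge c_B\,\epsilon\min\Big\{1,\sqrt{\frac{\log(e+N/k)}k}\Big\}.$$

If $C_1\le N<C_1n$, apply the lemmas instead with $n'=\lfloor N/C_1\rfloor$, $\ell=1$ and $\epsilon'=n'\delta/(4B)\le\epsilon$. This gives

$$\omega_T(\epsilon,\delta)\ge\frac{\sqrt{n'}\,\delta}{24B}\ge c_B\sqrt N\,\delta.$$

If $N<C_1$, take $\mathscr F$ to be the set of all distributions. Then $TG=G$ and $\omega_T(\epsilon,\delta)=\delta\ge c\sqrt N\delta$. □

PROOF OF COROLLARY 1. Put $\lambda=\frac12\min\{\epsilon_0,1\}$ and choose $\epsilon>0$ with $\epsilon+w(\epsilon)\le\lambda/4$. Then choose $n$ so large that $\delta=\lambda/n$ satisfies $w(\delta)<\epsilon/2$. Use Lemma 2 with $\mathscr V=\{-1,1\}^n$ and $\rho=1$.

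Each $G_z$ is within $\epsilon$ of a member of $\mathscr F$, and both lie in the domain of $T$. A functional with the two stated properties would therefore have $d(G_z,TG_z)\le\epsilon+w(\epsilon)\le n\delta/4$. Lemma 2 then gives $w(\delta)\ge\epsilon/2$, a contradiction. □

PROOF OF COROLLARY 2. (a) There is a local $C^1$ diffeomorphism $\Phi$, with derivative $I$ at $F_0$, that carries $\mathscr F$ near $F_0$ onto a piece of its tangent affine space $K$. On a small neighbourhood, $\Phi$ and $\Phi^{-1}$ are $B^{1/3}$-Lipschitz in $\ell_1$. Take $p$ from Lemma 4 with factor $B^{1/3}$. On a smaller neighbourhood, $T=\Phi^{-1}\circ p\circ\Phi$ satisfies M1 and inherits the bounds of that lemma.

(b) Let $\mu$ be a probability measure dominating $\mathscr F$, and regard the linear span $X$ of $\mathscr F$ as a space of densities. Its dimension is at most $r+1$.

We use the row sampling theorem of Cohen and Peng [5], which builds on Talagrand [21]. For a matrix $A$ with $r+1$ columns it gives a random matrix $S$ with $m=\lceil Cr\log(er)\rceil$ rows, each a positive multiple of a coordinate vector, with two properties. First, $\mathbb E\|Sh\|_1\le\|h\|_1$ for all $h$. Second, with probability at least $3/4$, $\|Ax\|_1\le2\|SAx\|_1$ for all $x$.

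Draw a sample from $\mu$ so large that, with probability at least $3/4$, the empirical $L^1$ norm is at least half the true norm throughout $X$. Apply the theorem to the values of a basis of $X$ on this sample, and condition on both events. We obtain a random map $\Lambda h=(w_jh(x_j))_{j\le m}$ with

$$\mathbb E\|\Lambda h\|_1\le2\|h\|_{L^1(\mu)}\quad\text{for all }h,\qquad\|f\|_{L^1(\mu)}\le4\|\Lambda f\|_1\quad\text{for }f\in X.$$

Let $p$ be given by Lemma 4 for $K=\Lambda\mathscr F$ and $B=2$, with the choice made in the proof of Theorem 2. The construction (4.5) is measurable in $\Lambda$. If $g$ is the density of the absolutely continuous part of $G$, put

$$TG=\mathbb E\,\Lambda^{-1}p(\Lambda g)\in\mathscr F.$$

For $F\in\mathscr F$ with density $f$ we have $\|p(\Lambda g)-\Lambda f\|_1\le3\|\Lambda(g-f)\|_1$. Hence $d(TG,F)\le24\,d(G,F)$, which gives M1 with $B=25$. The modulus follows from (3.1) and from taking expectations in Lemma 4, with the Cauchy–Schwarz inequality applied to the square root term. □

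As an example, take in Lemma 2 the set $\mathscr V=\{-1,1\}^n$, with $\rho=1$ and $N=2^n+2n+1$. Let $F_0$ be the unit mass at the unlabelled point. For a sample size $M\ge n$ put $\delta=1/M$ and $\epsilon=n/(4BM)$. The model is then an explicit multinomial family with $n$ moment constraints, and it does not depend on $M$. Each $G_z$ is the empirical distribution of a sample of size $M$. For every estimator satisfying M1, replacing one observation in one of these samples moves the fitted law by at least $n/(8BM)$, although the empirical distribution moves by only $1/M$.
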